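# Accelerating Every Coalition in Distributed Online Meta-Learning: Minimax Regret on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked agents can shorten the cold start of online meta-learning by exchanging models with their neighbors. A $\sqrt N$-fold reduction in network-level regret is known when all $N$ agents draw their tasks from one distribution. Often only some of the agents are alike, and nobody knows which. We therefore ask: "How much can be guaranteed to every group of agents at once, with one communication step per task?"

We answer this question for the network-level online convex optimization (OCO) problem, up to logarithmic factors, on every connected graph and for every horizon $T$. Over groups with at most $k$ agents and $b$ outgoing links, the minimax regret is $\tilde\Theta(\Gamma(k,b)\sqrt T+k)$, where $\Gamma$ is an explicit packing number of the graph. One algorithm attains this for all groups simultaneously, in any dimension and without smoothness, with each agent broadcasting one vector per round. The lower bound holds even with unlimited communication. The result also covers optimal models that vary across the network, and it gives a meta-learning algorithm that adapts to the task similarity of every group.

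**Keywords:** multi-agent network, online meta-learning, negative transfer, total variation, oblivious routing

## 1 Introduction

An online meta-learner uses past tasks to choose an initialization and a learning rate for the next one [2, 3]. A lone agent may need many tasks before these choices are useful. Lin, Dedeoglu and Zhang [1] proposed to shorten this cold start by letting agents communicate with their neighbors once per task. They reduced the problem to a network-level OCO. For smooth losses drawn from a common distribution, they obtained regret $O(\sqrt{T/N})$ per agent when $N=o(T^{1/3})$.

The common distribution matters. If two groups of agents have different optimal models, forcing consensus can give one of them linear regret. Testing each neighbor for similarity does not resolve this: a group of $k$ agents aims at accuracy $1/\sqrt{kT}$, while two agents can only detect differences of order $1/\sqrt T$.

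The regret of [1] suggests a way to formulate the problem. It charges each agent only for its own loss, so it can be restricted to any set of agents, which we call a *coalition*. This leads to two questions: *1) Can one algorithm with limited communication accelerate every coalition relative to that coalition's own best model? 2) Which property of the network determines the best possible acceleration?*

Let $\partial A$ be the set of links leaving a set $A$ of agents, and define

$$
\Gamma(k,b)=\max\Big\{\sum_j\sqrt{|A_j|}\;:\;A_1,A_2,\dots\text{ disjoint},\ \sum_j|A_j|\le k,\ \sum_j|\partial A_j|\le b\Big\}.\tag{1}
$$

A block $A_j$ that must learn on its own incurs regret $\sqrt{|A_j|T}$. Thus $\Gamma$ measures how many independent learning problems fit within a given size and boundary. We show that these problems and the cost of the first round are the only obstructions.

Our contributions are as follows.

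- We give an algorithm under which every coalition $S$ has regret $\tilde O(\Gamma(|S|,|\partial S|)\sqrt T+|S|)$ (Theorem 1). Its members may have different distributions, and the losses outside $S$ need not be stochastic. The bound extends to comparators that vary over $S$.
- We prove a matching lower bound on every graph and for every horizon (Theorem 2). For this criterion, one vector per link per round is therefore as good as unlimited communication, up to logarithms.
- We derive a meta-learning algorithm whose average task regret on each coalition is at most $GV\sqrt m$ plus a vanishing term, where $V$ is that coalition's own task deviation (Theorem 3).
- We evaluate $\Gamma$ on standard networks. Every arc of a ring and every square of a planar grid obtains the full linear speedup. On a bounded-degree expander, no speedup can be promised to all minorities.

Section 2 reviews earlier work and Section 3 sets up the framework. Section 4 solves the network-level problem, and Section 5 applies the solution to meta-learning. Sections 6 and 7 contain examples and the conclusion.

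## 2 Related Work

*Online meta-learning.* Khodak et al. [2] learn the initialization and learning rate by running OCO on within-task regret bounds, and Denevi et al. [3] learn a bias vector for stochastic gradient descent. We use the multi-agent version of this two-level scheme from [1], with a different meta-loss.

*Distributed and multi-group learning.* Linear speedup for a single shared objective is studied in [4] and, more recently, in [5]. For dissimilar agents, Achddou et al. [6] bound the total regret through task variances in neighborhoods. Van der Hoeven et al. [7] compete with the best of a given family of graph partitions, and Philippenko et al. [8] learn collaboration weights.

Centralized multi-group methods [9, 10] give a guarantee to every group in a family, at a price set by the family's log-cardinality or VC dimension. Applied to all sets of size at most $k$ and boundary at most $b\le k$ in a grid, they give a bound of order $\sqrt{kbT}$. We show that the right order is $(\sqrt k+b)\sqrt T$ once $T\ge k$.

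*Graph regularization.* Total-variation penalties are used in the network lasso [11] and in clustered federated learning [15], where conditions on network flows certify recovery. For denoising, Hütter and Rigollet [12] and Sadhanala et al. [13] obtain sharp rates on grids, and Padilla et al. [14] give a bound valid on all graphs. Our use of flows to control noise follows [12, 15]. Replacing the electrical flows implicit in [12] by Räcke's oblivious routing [17] is what makes our bound tight on every graph. We know of no earlier characterization for all graphs, even for centralized learning.

The closest work is that of Wang et al. [16], who analyze Laplacian-regularized empirical risk minimization by stability and solve it by accelerated proximal steps. We borrow that plan, with three differences:

1. They bound the network average, with parameters tuned to a known dissimilarity. We treat all coalitions without such knowledge.
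2. For two clusters separated by $1\le b\le N$ links of a grid, their bound scales as $\sqrt{Nb}$ or worse. Ours scales as $\sqrt N+b$.
3. The curvature of our penalty depends on the solution, so stability cannot be read from a fixed spectrum.

## 3 Multi-Agent Online Meta-Learning

### 3.1 Problem Formulation

The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, form a connected undirected graph with edge set $\mathcal E$. The graph and the horizon $T$ are known. After each round, every agent may broadcast one vector to its neighbors.

Orient the edges arbitrarily. For a collection $x=(x_i)$ and an edge $e=(i,j)$, write $x_e=x_i-x_j$. Let $\mathcal E(A)$ be the set of edges inside $A$, and put $\mathrm{TV}_A(x)=\sum_{e\in\mathcal E(A)}\|x_e\|$. All norms are Euclidean. For scalars $z_i$, write $z(A)=\sum_{i\in A}z_i$.

In round $t$, agent $i$ faces a task consisting of $m$ convex $G$-Lipschitz losses $l^1_{t,i},\dots,l^m_{t,i}$ on a convex compact set $\Theta$ of diameter $H$. It chooses $\theta^r_{t,i}$ before seeing $l^r_{t,i}$, and its task regret is

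$$
\mathbf R_{t,i}=\sum_{r=1}^m l^r_{t,i}(\theta^r_{t,i})-\min_{\theta\in\Theta}\sum_{r=1}^m l^r_{t,i}(\theta).
$$

Let $\Theta^*_{t,i}$ be the set of minimizers, which can be large for a few-shot task. For a nonempty coalition $S$, the **coalition-task-averaged regret** is

$$
\mathbf R_a(S)=\frac1{|S|T}\sum_{i\in S}\sum_{t=1}^T\mathbf R_{t,i}.
$$

The criterion of [1] is the case $S=\mathcal N$.

### 3.2 Two-Level Nested OCO

**Task-level OCO.** A meta-model is a pair $(\phi,v)\in\Theta\times[H/T,H]$, consisting of an initialization and a scale. Let $\kappa=\sqrt{\ln(1+24m^2T^2)}$ and define

$$
f_{t,i}(\phi,v)=\max_{0\le\alpha\le\kappa}\Big\{\alpha\,\mathrm{dist}(\phi,\Theta^*_{t,i})+\frac{(1-\alpha^2)v}{2}\Big\}.\tag{2}
$$

**Lemma 1.** *The function $f_{t,i}$ is convex, $2\kappa^2$-Lipschitz, and at most $\mathrm{dist}(\phi,\Theta^*_{t,i})^2/(2v)+v/2$. There is a within-task algorithm which, given $(\phi,v)$, guarantees*

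$$\mathbf R_{t,i}\le G\sqrt m\,\big(f_{t,i}(\phi,v)+H/T\big).$$

All proofs not given in the text are in the appendix.

**Network-level OCO.** Agent $i$ knows $f_{t,i}$ once task $t$ is over. By Lemma 1, it remains to choose meta-models that make the sum of these losses small on every coalition.

## 4 Distributed Network-Level Online Convex Optimization

We treat the general problem. In round $t$, agent $i$ predicts $x_{t,i}$ in a convex compact set $\mathcal K\subset\mathbb R^d$ and then observes a function $f_{t,i}$. For a coalition $S$ and a deterministic comparator $u\in\mathcal K^S$, define

$$
\mathbf R(S,u)=\sum_{i\in S}\sum_{t=1}^T\big[f_{t,i}(x_{t,i})-f_{t,i}(u_i)\big],\qquad b(S,u)=|\partial S|+\frac{\mathrm{TV}_S(u)}{D},
$$

where $D$ bounds the diameter of $\mathcal K$. If all $u_i$ are equal, then $b(S,u)=|\partial S|$.

Call $(k,b)$ *feasible* if some set of exactly $k\ge1$ agents has at most $b$ outgoing links. For such pairs, $\sqrt k\le\Gamma(k,b)\le k$. The pair $(|S|,b(S,u))$ is always feasible.

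### 4.1 Multiscale Gossip with Local Validation

The algorithm trains candidate models at several coupling strengths $\lambda$, from strong to weak. After training each candidate, it uses fresh data to decide where in the network to adopt it.

We describe it for $1$-Lipschitz losses, $D=1$ and $0\in\mathcal K$. The general case follows by scaling and translation. Let $\Lambda=\lceil\ln(8NT)\rceil$, and let $q=O(\Lambda)$, $q\ge1$, be the routing factor in Appendix A. The algorithm works in epochs indexed by a batch size $n=1,2,4,\ldots\le T$. In epoch $n$, set

$$
\tau=\frac{48q\Lambda}{\sqrt n},\qquad \varepsilon=\frac{\tau}{\sqrt n},\qquad |a|_n=\sqrt{n^{-2}+\|a\|^2},\qquad \psi(a)=|a|_n^{\,1+1/\Lambda}+\tfrac12\|a\|^2 .
$$

The strength $\lambda$ ranges over the powers of two in $[N^{-2},\sqrt n]$. For each $\lambda$, two objects are computed in advance from the graph alone.

*Active links.* Remove a maximal spanning forest from $\mathcal E$, and repeat on the remaining edges until $\nu=\lceil\sqrt n/\lambda\rceil$ forests have been removed. Let $\mathcal E_\lambda$ be their union, which is the sparse certificate of [18]. Write $\partial_\lambda A$ and $\mathcal E_\lambda(A)$ for the boundary and interior edges of $A$ in $\mathcal E_\lambda$. Note that $\lambda\nu\le2\sqrt n$.

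*Thresholds.* Call a set $A$ *isolated* if $\lambda|\partial A|<\sqrt{|A|}$. For each $s=1,2,4,\ldots\le N$, start from $U_s=\emptyset$. While there is an isolated set $A$ with $s\le|A|<2s$ and $|A\cap U_s|<|A|/2$, add its agents to $U_s$. Then put

$$
\mu_i^\lambda=\frac1{\sqrt n}+\sum_{s:\,i\in U_s}\frac2{\sqrt s}\ \le\ 8,\qquad c_\lambda(A)=\lambda|\partial_\lambda A|+\mu^\lambda(A).
$$

Given local convex functions $h_i$ on $\mathcal X=\mathcal K$ or $\mathcal X=[0,1]$, the subroutine $\mathrm{Fuse}(h,\lambda,\rho)$ approximately solves

$$
\min_{x\in\mathcal X^N}\ \sum_i h_i(x_i)+\Omega(x),\qquad \Omega(x)=\frac\rho2\sum_i\|x_i\|^2+\tau\lambda\sum_{e\in\mathcal E_\lambda}\psi(x_e).\tag{3}
$$

Let $\deg_i$ be the degree of $i$ in $\mathcal E_\lambda$, and set $\beta_i=\rho+6\tau\lambda n\deg_i$ and $\chi=37\tau n^{5/2}$. Starting from $x=z=0$, in each step agent $i$ broadcasts $z_i$ and updates

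$$
x_i^+=\arg\min_{y\in\mathcal X}\Big\{h_i(y)+\langle\nabla_i\Omega(z),y\rangle+\frac{\beta_i}2\|y-z_i\|^2\Big\},\qquad z_i^+=x_i^++\frac{\sqrt\chi-1}{\sqrt\chi+1}(x_i^+-x_i).
$$

**Lemma 2.** *Suppose $\rho\ge1/n$ and each $h_i$ is $(1+8\tau)$-Lipschitz. After $O(\Lambda^2n)$ steps, every $x_i$ is within $1/n$ of its value in the exact solution of (3).*

We run Fuse for this many steps. An epoch has at most $J=6\Lambda^2$ stages, each with two calls. Hence there is an integer $M=O(\Lambda^4)$, with $M\ge2J$, such that epoch $n$ needs at most $Mn$ communication steps.

**Algorithm 1: Multiscale gossip with local validation**

In rounds $1,\dots,2M$, every agent predicts $0$. Epoch $n$ uses the communication steps of rounds $Mn+1,\dots,2Mn$ as follows.

1. Each agent splits its first $2Jn$ losses into batches of size $n$ and sets $a_i=0$.
2. For each $\lambda$ in decreasing order, and for each $s=1,2,4,\dots,n$, run stage $(\lambda,s)$:
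   - **Train.** Let $h_i$ be the average loss on an unused batch. Compute $x=\mathrm{Fuse}(h,\lambda,1/\sqrt{ns})$ on $\mathcal K$.
   - **Validate.** Let $\hat d_i$ be the average of $f(x_i)-f(a_i)$ on another unused batch, and let $h_i(w)=(\hat d_i+\tau\mu_i^\lambda)w$. Compute $w=\mathrm{Fuse}(h,\lambda,1/n)$ on $[0,1]$.
   - **Adopt.** Replace $a_i$ by $a_i^+=(1-w_i)a_i+w_ix_i$.
3. Agent $i$ predicts the final $a_i$ in rounds $2Mn+1,\dots,4Mn$.

### 4.2 Performance Analysis

**Assumption 1.** Every $f_{t,i}$ is convex and $L$-Lipschitz on $\mathcal K$.

**Assumption 2 (on the coalition $S$).** For $i\in S$, the losses $f_{t,i}$ have a distribution $\mathcal P_i$ that does not depend on $t$. The losses of the members are mutually independent, and independent of the losses outside $S$.

The distributions $\mathcal P_i$ need not be related. Lemmas 3–6 use the normalization $L=D=1$. We may assume $f_{t,i}(0)=0$. For $i\in S$ and $A\subseteq S$, write $F_i=\mathbb E f_{t,i}$ and $F_A(x)=\sum_{i\in A}F_i(x_i)$.

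The first lemma shows that $c_\lambda$ dominates the noise level $\sqrt{|A|}$ of every set, and that some $\lambda$ makes it nearly as small as $\Gamma$ on a given coalition.

**Lemma 3.** *(a) For every $\lambda$ and every $A\subseteq\mathcal N$, we have $c_\lambda(A)\ge\sqrt{|A|}$.*

*(b) If $|S|=k$ and $|\partial S|\le b\le N^2$, then some $\lambda$ in the range satisfies*

$$\lambda b+\mu^\lambda(S)\le O(\Lambda)\big(\Gamma(k,b)+k/\sqrt n\big).$$

We next divide the coalition into pieces that can average their noise internally. Call $A$ *$\lambda$-cohesive* if every $U\subset A$ with $|U|\le|A|/2$ is joined to $A\setminus U$ by at least $\sqrt{|U|}/(8\lambda)$ edges of $\mathcal E_\lambda$.

**Lemma 4.** *Every $S$ has a partition into $\lambda$-cohesive sets $A$ with $\sum_Ac_\lambda(A)\le2c_\lambda(S)$.*

The main step is to show that each piece receives a good candidate. Uniform convergence is not available in arbitrary dimension [19], so we use stability. Edges with large disagreement have little curvature and make the solution less stable. Oblivious routing shows that the penalty on those same edges pays for this.

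**Lemma 5.** *Let $A\subseteq S$ be $\lambda$-cohesive, and let $s$ be the largest power of two not exceeding $\min\{|A|,n\}$. The candidate $x$ of stage $(\lambda,s)$ satisfies*

$$
\mathbb E F_A(x)-F_A(u)\le4\tau c_\lambda(A)+3\tau\lambda\,\mathrm{TV}_A(u)+6\varepsilon|A|.
$$

Validation lets every set adopt a good candidate, while limiting the harm done by a bad one.

**Lemma 6.** *For every $B\subseteq S$ and every stage of strength $\lambda$,*

$$
\mathbb E[F_B(a^+)\mid a,x]\le\min\big\{F_B(a),\ F_B(x)+2\tau\mu^\lambda(B)\big\}+4\tau\lambda|\partial_\lambda B|+7\varepsilon|B|.
$$

The comparison with $F_B(a)$ does not involve $\mu^\lambda$. This is why the strengths are visited in decreasing order: after a coalition's best strength has passed, its boundary charges decrease geometrically.

**Theorem 1.** *Under Assumption 1, for every coalition $S$ satisfying Assumption 2 and every $u\in\mathcal K^S$, Algorithm 1 guarantees*

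$$
\mathbb E\,\mathbf R(S,u)\le C\,LD\Big(\Lambda^6\,\Gamma\big(|S|,b(S,u)\big)\sqrt T+\Lambda^9|S|\Big),
$$

*where $C$ is a universal constant. The algorithm does not depend on $S$, $u$ or the distributions.*

**Theorem 2.** *Fix any graph, any $T$ and any feasible $(k,b)$, and let $\mathcal K$ be an interval of length $D$. Consider any randomized algorithm, even one in which every agent sees all past losses. There are independent stationary $L$-Lipschitz linear losses, a coalition with $|S|\le k$ and $|\partial S|\le b$, and a constant comparator $u$, such that*

$$
\mathbb E\,\mathbf R(S,u)\ge\frac{LD}{64}\big(\Gamma(k,b)\sqrt T+k\big).
$$

*For $k=N$, the same bound also holds with $S=\mathcal N$ and some $u$ satisfying $\mathrm{TV}_{\mathcal N}(u)\le bD$.*

**Remark 1.** (1) A single agent has $\Gamma=1$, so it keeps the $\tilde O(\sqrt T)$ guarantee it would have alone. (2) The whole network has $\Gamma(N,0)=\sqrt N$, which gives regret $\tilde O(\sqrt{T/N}+1)$ per agent. The speedup of [1] thus extends, up to logarithms, to all $N\le T$, with no dependence on a spectral gap. (3) With $S=\mathcal N$, the two theorems give the minimax regret for learning personalized models of bounded total variation on any graph.

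**Remark 2.** Agents store past losses and solve a local proximal problem in each round, whereas the method of [1] needs one gradient per round. Agents outside $S$ must follow the protocol. We have not optimized the logarithmic factors.

**Remark 3.** The thresholds need not be found by exhaustive search. Dynamic programming on the trees of [17], as in the minimum-bisection algorithm there, finds in polynomial time a set with prescribed $|A|$ and $|A\cap U_s|$ whose boundary is within a factor $q$ of the smallest. Accept such a set whenever $\lambda|\partial A|<q\sqrt{|A|}$. The proof of Lemma 3 then applies with $8q\Gamma/b$ in place of $8\Gamma/b$ and $10q/\lambda$ in place of $10/\lambda$.

## 5 Coalition-Adaptive MAOML

We now combine the two levels, as in the multi-agent online meta-learning (MAOML) algorithm of [1].

**Algorithm 2: Coalition-adaptive MAOML**

Run Algorithm 1 on $\mathcal K=\Theta\times[H/T,H]$ with $L=2\kappa^2$ and $D=2H$. In round $t$, agent $i$:

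1. takes $(\phi_{t,i},v_{t,i})$ from Algorithm 1;
2. solves its task with the algorithm of Lemma 1;
3. records the loss (2) and performs one communication step.

### 5.1 Performance Analysis

**Theorem 3.** *Suppose the tasks of a coalition $S$ of size $k$ satisfy the conditions of Assumption 2. For any $\phi\in\Theta^S$, let*

$$
V^2=\frac1k\sum_{i\in S}\mathbb E\,\mathrm{dist}(\phi_i,\Theta^*_{1,i})^2,\qquad b=|\partial S|+\frac{\mathrm{TV}_S(\phi)}H.
$$

*Then, with $\tilde O$ hiding logarithms of $N$, $T$ and $m$, Algorithm 2 satisfies*

$$
\mathbb E\,\mathbf R_a(S)\le G\sqrt m\left[V+\tilde O\Big(\frac{H\,\Gamma(k,b)}{k\sqrt T}+\frac HT\Big)\right].
$$

**Remark 4.** (1) The bound in [1] is $O\big(V_\phi+(1+1/V_\phi)/\sqrt{NT}\big)\sqrt m$, where $V_\phi$ is the task deviation of the entire network. Two distant clusters can have $V_\phi$ of order $H$ while each has $V=0$. Theorem 3 gives each cluster its own deviation, and has no $1/V$ term. (2) Theorem 3 is Euclidean, whereas [1] allows certain other Bregman divergences. Our lower bound concerns the network-level problem, and we claim none for $\mathbf R_a$.

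## 6 Examples

**Rings.** In a connected graph, a family in (1) has at most $\max\{1,b\}$ nonempty sets. Hence $\Gamma(k,b)\le\sqrt{k\max\{1,b\}}$ by Cauchy–Schwarz. On a ring, $\lfloor b/2\rfloor$ arcs of equal length attain this order for $2\le b\le k$. In particular, every arc of $k\le T$ agents has regret $\tilde O(\sqrt{T/k})$ per member.

**Grids, expanders and dense graphs.** One formula covers these networks.

**Proposition 1.** *Suppose the maximum degree is $\Delta$ and $|\partial A|\ge\gamma\Delta\sqrt{|A|}$ whenever $|A|\le N/2$. For feasible $(k,b)$,*

$$
\max\big\{\sqrt k,\ \min\{k,\lfloor b/\Delta\rfloor\}\big\}\le\Gamma(k,b)\le\min\big\{k,\ \sqrt k+b/(\gamma\Delta)\big\}.
$$

*Proof.* For the lower bound, use either one set of size $k$ or a family of singletons. For the upper bound, at most one set in (1) has more than $N/2$ agents, and the hypothesis applies to the others. ∎

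The hypothesis holds with constant $\gamma$ for grids with equal sides in any fixed dimension at least two, and for bounded-degree expanders. It also holds for complete graphs and, with high probability, for the random graphs with link probability $1/2$ used in the experiments of [1]. For $T\ge k$ we obtain the following rates, up to logarithms.

| Network | Coalition | Regret per member |
|---|---|---|
| Any of these | All but $r\le N/2$ agents | $\sqrt T\,(N^{-1/2}+r/N)$ |
| Planar grid | $k$ agents, perimeter $O(\sqrt k)$ | $\sqrt T\,k^{-1/2}$ |
| Three-dimensional grid | $k$ agents, boundary $O(k^{2/3})$ | $\sqrt T\,k^{-1/3}$ |
| Bounded-degree expander | $k\le N/2$ agents | $\sqrt T$ |

By Theorem 2, none of these can be improved as a guarantee in terms of size and boundary. Fast mixing therefore does not by itself help an unknown minority.

## 7 Conclusion

We studied multi-agent online meta-learning when similarity holds only within unknown groups. On every connected network, the packing number $\Gamma$ determines, up to logarithms, the network-level regret that can be promised to groups of a given size and boundary. One algorithm with one communication step per task keeps all these promises simultaneously. It remains open whether this is possible with one gradient evaluation per round, or when outside agents send arbitrary messages.

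# Appendix

## A Preliminaries

**Routing.** Consider a connected graph on at most $N+1$ vertices with positive edge capacities $c_e$. Let $c(\partial U)$ be the capacity of the cut around $U$. A flow $r=(r_e)$ *routes* a zero-sum demand $z$ if $\sum_iz_iy_i=\sum_er_ey_e$ for all $y$. This identity then also holds for vector-valued $y$.

A *decomposition tree* has the graph's vertices as its leaves. Each tree node is mapped to a graph vertex, with leaves mapped to themselves. Each tree edge $f$ is mapped to a path $P_f$ between the images of its ends. Let $U_f$ be the set of leaves below $f$.

Räcke's theorem [17] gives a distribution over decomposition trees such that

$$
\mathbb E\sum_{f:\,e\in P_f}c(\partial U_f)\le q\,c_e\quad\text{for every edge }e,
$$

where $q=O(\log(N+1))$ with a universal constant.

**Lemma 7.** *Let $z^1,z^2,\dots$ be finitely many zero-sum demands with $\sum_iz^i(U)^2\le c(\partial U)^2$ for every $U$. Then they are routed by flows $r^i$ satisfying $\sum_i(r^i_e)^2\le q^2c_e^2$ for every $e$.*

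*Proof.* For a demand $z$, send $z(U_f)$ units along $P_f$, from child to parent, for every tree edge $f$. Average over the trees. This defines a linear map $R$ such that $Rz$ routes $z$ and

$$|(Rz)_e|\le q\,c_e\max_U\frac{|z(U)|}{c(\partial U)},$$

where $U$ ranges over nonempty proper subsets. Put $r^i=Rz^i$. For any unit vector $\alpha$, Cauchy–Schwarz gives $|\sum_i\alpha_iz^i(U)|\le c(\partial U)$. By linearity, $|\sum_i\alpha_ir^i_e|\le qc_e$. Now maximize over $\alpha$. ∎

**The penalty.** Put $p=1+1/\Lambda$. The eigenvalues of the Hessian of $|a|_n^p$ lie between $p(p-1)|a|_n^{p-2}$ and $p|a|_n^{p-2}$. Moreover, $\Lambda\ge3$ and $|a|_n^{p-1}\ge n^{-1/\Lambda}\ge1/3$. Hence, for all $a$,

$$
\psi(a)\ge\frac{|a|_n}3,\qquad \Big(1+\frac1{3\Lambda|a|_n}\Big)I\preceq\nabla^2\psi(a)\preceq3nI.\tag{4}
$$

For $\|a\|\le1$ we also have $\psi(a)\le2|a|_n\le\min\{3,\ 2/n+2\|a\|\}$.

**Lemma 8.** *Let $x$ be the exact solution of (3). For every $B\subseteq\mathcal N$ and $u\in\mathcal X^B$,*

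$$
\sum_{i\in B}[h_i(x_i)-h_i(u_i)]+\frac{\tau\lambda}3\sum_{e\in\mathcal E_\lambda(B)}|x_e|_n\le\frac{\rho|B|}2+3\tau\lambda\big(|\partial_\lambda B|+\mathrm{TV}_B(u)\big)+4\varepsilon|B|.
$$

*Proof.* Replacing $x$ by $u$ on $B$ cannot decrease the objective, and the terms not touching $B$ cancel. Bound the old interior penalties from below by (4), and drop the other old regularization terms, which are nonnegative.

After the replacement, $\psi\le3$ on each boundary edge and $\psi\le2/n+2\|u_e\|$ on each interior edge. Since $\mathcal E_\lambda$ is a union of $\nu$ forests, $|\mathcal E_\lambda(B)|\le\nu|B|$. The terms $2/n$ therefore contribute at most $2\tau\lambda\nu|B|/n\le4\varepsilon|B|$. ∎

We will repeatedly use $\varepsilon\ge1/n$.

## B Regret Analysis

### B.1 Proof of Lemma 2

Let $\|y\|_\beta^2=\sum_i\beta_i\|y_i\|^2$. By (4), at every point,

$$
\rho\sum_i\|y_i\|^2+\tau\lambda\sum_{e\in\mathcal E_\lambda}\|y_e\|^2\le\langle y,\nabla^2\Omega\,y\rangle\le\|y\|_\beta^2 .
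$$

Root the trees of each forest. Each agent is then the child in at most $\nu$ edges. For an edge with child $i$ and parent $j$, we have $\|y_j\|^2\le2\|y_i\|^2+2\|y_e\|^2$. Thus

$$\sum_i\deg_i\|y_i\|^2\le3\nu\sum_i\|y_i\|^2+2\sum_{e\in\mathcal E_\lambda}\|y_e\|^2.$$

Using $\lambda\nu\le2\sqrt n$ and $\rho\ge1/n$, we get

$$
\|y\|_\beta^2\le(\rho+36\tau n^{3/2})\sum_i\|y_i\|^2+12n\tau\lambda\sum_{e\in\mathcal E_\lambda}\|y_e\|^2\le\chi\,\langle y,\nabla^2\Omega\,y\rangle .
$$

So $\Omega$ is $1$-smooth and $1/\chi$-strongly convex in the norm $\|\cdot\|_\beta$.

Fuse is the accelerated proximal gradient method in this norm. By [23, Theorem 10.42] and strong convexity, its objective gap after $r$ steps is at most $2(1-\chi^{-1/2})^r$ times the initial gap. The initial gap is at most $N(1+8\tau)$, because $0$ minimizes $\Omega$. A gap of $1/(2n^3)$ implies distance at most $1/n$, because $\rho\ge1/n$. Hence $O(\sqrt\chi\,\Lambda)=O(\Lambda^2n)$ steps suffice. ∎

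### B.2 Proof of Lemma 3

(a) Suppose some edge of $\partial A$ is not in $\mathcal E_\lambda$. Its ends are then connected in each of the $\nu$ forests, so $|\partial_\lambda A|\ge\nu$. This gives $c_\lambda(A)\ge\sqrt n+|A|/\sqrt n\ge\sqrt{|A|}$.

Otherwise $\partial_\lambda A=\partial A$, and only isolated sets need an argument. If $A$ is isolated and $s\le|A|<2s$, the stopping rule gives $|A\cap U_s|\ge|A|/2$. Therefore $\mu^\lambda(A)\ge|A|/\sqrt s\ge\sqrt{|A|}$.

(b) Write $\Gamma=\Gamma(k,b)\ge\sqrt k$. Let $\lambda^*$ be the power of two in $[8\Gamma/b,16\Gamma/b)$, with $\lambda^*=\infty$ if $b=0$. Note that $\lambda^*\ge N^{-2}$.

*Case 1: $\lambda^*\le\sqrt n$.* Take $\lambda=\lambda^*$. We claim that

$$|S\cap U_s|/\sqrt s\le5\Gamma\quad\text{for every }s.\tag{5}$$

This is immediate for $s>k$. For $s\le k$, let $A_1,\dots,A_g$ be the sets added to $U_s$, in order, and put

$$
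j=\Big\lfloor\min\Big\{g,\ \frac k{2s},\ \frac{\lambda b}{\sqrt{8s}}\Big\}\Big\rfloor,\qquad A_r'=A_r\setminus(A_1\cup\dots\cup A_{r-1})\quad(r\le j).
$$

The sets $A'_r$ are disjoint and have sizes in $[s/2,2s]$, so their total size is at most $k$. An edge in some $\partial A'_r$ lies in one of $\partial A_1,\dots,\partial A_j$, and it lies in at most two of the $\partial A'_r$. Since the $A_r$ are isolated,

$$\sum_{r\le j}|\partial A'_r|\le2j\sqrt{2s}/\lambda\le b.$$

By (1), $j\sqrt{s/2}\le\Gamma$. As $\sqrt s\le\Gamma$, this yields

$$
\min\Big\{g\sqrt s,\ \frac k{2\sqrt s},\ \frac{\lambda b}{\sqrt8}\Big\}\le(j+1)\sqrt s\le(1+\sqrt2)\Gamma .
$$

The third entry is at least $\sqrt8\,\Gamma>(1+\sqrt2)\Gamma$, so one of the first two satisfies this bound. Since $|S\cap U_s|\le\min\{2gs,k\}$, claim (5) follows.

There are at most $2\Lambda$ values of $s$. Hence $\lambda b+\mu^\lambda(S)\le16\Gamma+20\Lambda\Gamma+k/\sqrt n$.

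*Case 2: $\lambda^*>\sqrt n$.* Take the largest strength, so that $\lambda>\sqrt n/2$ and $\lambda b\le16\Gamma$. An isolated set either equals $\mathcal N$ or has a boundary edge. So $U_s\ne\emptyset$ requires $s>N/2$ or $s>\lambda^2/2$. Summing the geometric series gives

$$\mu_i^\lambda\le\frac1{\sqrt n}+\frac3{\sqrt N}+\frac{10}\lambda.$$

Thus $\mu^\lambda(S)\le3\Gamma+21k/\sqrt n$. ∎

### B.3 Proof of Lemma 4

Choose a partition of $S$ that maximizes $\sum_A\sqrt{|A|}-4\lambda X$, where $X$ counts the edges of $\mathcal E_\lambda$ joining different parts.

Splitting $U$ from a part $A$, with $|U|\le|A|/2$, raises the first sum by

$$\sqrt{|U|}+\sqrt{|A\setminus U|}-\sqrt{|A|}\ge\sqrt{|U|}/2.$$

By maximality, the split raises $X$ by at least $\sqrt{|U|}/(8\lambda)$. So every part is $\lambda$-cohesive.

Comparison with the trivial partition gives $4\lambda X\le\sum_A\sqrt{|A|}$, which is at most $\sum_Ac_\lambda(A)$ by Lemma 3(a). Therefore

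$$\sum_Ac_\lambda(A)=c_\lambda(S)+2\lambda X\le c_\lambda(S)+\tfrac12\sum_Ac_\lambda(A).\qquad∎$$

### B.4 Proof of Lemma 5

Let $x$ be the exact solution of the training problem, with $\rho=1/\sqrt{ns}$. By Lemma 2, passing to the computed solution adds at most $\varepsilon|A|$.

*Step 1: flows inside $A$.* Give the edges of $\mathcal E_\lambda(A)$ capacity $8\lambda$. This graph is connected because $A$ is cohesive. For $i\in A$, let $z^i=\mathbf 1_{\{i\}}-\mathbf 1_A/|A|$. For $U\subseteq A$,

$$\sum_{i\in A}z^i(U)^2=\frac{|U|\,|A\setminus U|}{|A|}\le\min\{|U|,|A\setminus U|\}.$$

Cohesiveness now allows us to apply Lemma 7. We obtain flows such that, for every collection $y$,

$$
y_i=\frac1{|A|}\sum_{j\in A}y_j+\sum_er^i_ey_e,\qquad\sum_{i\in A}(r_e^i)^2\le64q^2\lambda^2.\tag{6}
$$

Edge sums in this proof are over $\mathcal E_\lambda(A)$. They are empty if $|A|=1$.

*Step 2: deleting one sample.* Fix $i\in A$, and let $f$ be the first loss in its training batch. Let $x'$ solve (3) with the term $f(x_i)/n$ deleted, and put $y=x'-x$. Adding the optimality conditions of the two problems gives

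$$
\langle\nabla\Omega(x')-\nabla\Omega(x),y\rangle\le\frac{f(x'_i)-f(x_i)}n\le\frac{\|y_i\|}n .
$$

Every node and edge contributes a nonnegative amount to the left side. On the segment from $x_e$ to $x'_e$, the quantity $|\cdot|_n$ is at most $|x_e|_n+\|y_e\|$. With $\eta=\tau\lambda/(3\Lambda)$, inequality (4) therefore gives

$$
Q:=\rho\sum_{j\in A}\|y_j\|^2+\eta\sum_e\frac{\|y_e\|^2}{|x_e|_n+\|y_e\|}\le\frac{\|y_i\|}n .
$$

Put $Z_i=\frac1{|A|}\sum_{j\in A}\|y_j\|+\sum_e|r^i_e|\,\|y_e\|$. By (6), $\|y_i\|\le Z_i$ and $|r_e^i|\le8q\lambda$. Cauchy–Schwarz gives

$$
\begin{aligned}
Z_i^2&\le Q\Big[\frac1{\rho|A|}+\frac1\eta\sum_e(r_e^i)^2\big(|x_e|_n+\|y_e\|\big)\Big]\\
&\le\frac{Z_i}n\Big[\frac1{\rho|A|}+\frac1\eta\sum_e(r_e^i)^2|x_e|_n+\frac{8q\lambda}\eta Z_i\Big].
\end{aligned}
$$

Since $8q\lambda/(n\eta)=1/(2\sqrt n)\le1/2$, we conclude that

$$
Z_i\le\frac2n\Big[\frac1{\rho|A|}+\frac1\eta\sum_e(r_e^i)^2|x_e|_n\Big].\tag{7}
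$$

*Step 3: generalization.* The solution $x$ is symmetric in agent $i$'s samples, so $\mathbb Eh_i(x_i)=\mathbb Ef(x_i)$. By Assumption 2, $x'$ is independent of $f$, so $\mathbb Ef(x_i')=\mathbb EF_i(x_i')$. Both $f$ and $F_i$ are $1$-Lipschitz. Hence $\mathbb E[F_i(x_i)-h_i(x_i)]\le2\,\mathbb EZ_i$.

The same $x$ appears in (7) for every $i$. Summing over $i$ and using (6),

$$
\mathbb E\sum_{i\in A}[F_i(x_i)-h_i(x_i)]\le\frac4{n\rho}+\frac{256q^2\lambda^2}{n\eta}\,\mathbb E\sum_e|x_e|_n .
$$

The last coefficient equals $\tau\lambda/(3\Lambda)\le\tau\lambda/3$, so the edge sum on the left of Lemma 8 absorbs this term. Since $\mathbb Eh_i(u_i)=F_i(u_i)$, that lemma gives

$$
\mathbb EF_A(x)-F_A(u)\le\frac4{n\rho}+\frac{\rho|A|}2+3\tau\lambda\big(|\partial_\lambda A|+\mathrm{TV}_A(u)\big)+4\varepsilon|A| .
$$

By the choice of $s$, the first two terms total at most $5\sqrt{|A|/n}+|A|/n$. By Lemma 3(a), this is at most $\tau c_\lambda(A)+\varepsilon|A|$. Adding the solver error completes the proof. ∎

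### B.5 Proof of Lemma 6

Condition on $a$ and $x$, and write $\mu=\mu^\lambda$. For $i\in B$, let $d_i=F_i(x_i)-F_i(a_i)\in[-1,1]$ and $\xi_i=\hat d_i-d_i$. The validation samples in $B$ are independent of $(a,x)$.

Give the edges of $\mathcal E_\lambda$ capacity $\lambda$. Add a vertex $0$, joined to each agent $i$ by an edge of capacity $\mu_i$. The cut around $U\subseteq\mathcal N$ has capacity $c_\lambda(U)\ge\sqrt{|U|}$. Lemma 7 thus applies to the demands $\mathbf 1_{\{i\}}-\mathbf 1_{\{0\}}$, $i\in B$, and gives flows $r^i$.

For each edge $e$, Hoeffding's inequality gives

$$
\Pr\Big(\Big|\sum_{i\in B}\xi_ir^i_e\Big|>\frac\tau3c_e\Big)\le2\exp\Big(-\frac{n\tau^2}{18q^2}\Big)=2e^{-128\Lambda^2}.
$$

There are at most $N^2$ edges, so with probability at least $1-1/n$ none of these events occurs. In that case, for every $y\in[0,1]^B$, extended by zero to the other vertices,

$$
\Big|\sum_{i\in B}\xi_iy_i\Big|=\Big|\sum_ey_e\sum_{i\in B}\xi_ir_e^i\Big|\le\frac\tau3\Big(\lambda\sum_{e\in\mathcal E_\lambda(B)}|y_e|+\lambda|\partial_\lambda B|+\sum_{i\in B}\mu_iy_i\Big).\tag{8}
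$$

Let $w$ be the exact solution of the validation problem. Apply (8) to its restriction to $B$, and then apply Lemma 8 with a constant comparator $\sigma\in\{0,1\}$. This gives

$$
\sum_{i\in B}d_iw_i\le\sigma\big(\hat d(B)+\tau\mu(B)\big)+\tfrac{10}3\tau\lambda|\partial_\lambda B|+5\varepsilon|B|.
$$

Taking $y=1$ in (8) gives $\hat d(B)\le d(B)+\tau c_\lambda(B)/3$. Hence

$$
\sum_{i\in B}d_iw_i\le\min\{0,\ d(B)+2\tau\mu(B)\}+4\tau\lambda|\partial_\lambda B|+5\varepsilon|B| .
$$

On the exceptional event, both $\sum_{i\in B}d_iw_i$ and $\sum_{i\in B}d_i(w_i-1)$ are at most $|B|$. That event therefore adds at most $\varepsilon|B|$ in expectation. The solver error adds at most another $\varepsilon|B|$. Finally, convexity gives $F_i(a_i^+)\le F_i(a_i)+w_id_i$ for the computed weights. ∎

### B.6 Proof of Theorem 1

Normalize $L=D=1$. Put $k=|S|$, $b=b(S,u)\le N^2$ and $\Gamma=\Gamma(k,b)$. Fix an epoch $n$, take $\lambda$ from Lemma 3(b), and partition $S$ by Lemma 4.

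Consider a part $A$. At the stage specified in Lemma 5, apply Lemma 6 with the second entry of the minimum. At the remaining stages of strength $\lambda$, apply it with the first entry. There are at most $2\Lambda$ stages of this strength, so after the last of them,

$$
\mathbb EF_A(a)-F_A(u)\le O(\Lambda)\big(\tau c_\lambda(A)+\varepsilon|A|\big)+3\tau\lambda\,\mathrm{TV}_A(u).
$$

Summing over the parts and using Lemma 4,

$$\mathbb EF_S(a)-F_S(u)\le O(\Lambda)\big(\tau(\lambda b+\mu^\lambda(S))+\varepsilon k\big).$$

At all later stages, apply Lemma 6 to $B=S$ with the first entry. The smaller strengths sum to at most $\lambda$, so these stages add at most $8\Lambda\tau\lambda|\partial S|+7J\varepsilon k$.

By Lemma 3(b) and $\tau=O(\Lambda^2/\sqrt n)$, the output of the epoch satisfies

$$
\mathbb EF_S(a)-F_S(u)\le O(\Lambda^4)\Big(\frac{\Gamma}{\sqrt n}+\frac kn\Big).
$$

This output is used for at most $2Mn$ rounds, and only if $2Mn<T$. It is independent of the coalition's losses in those rounds. The first $2M$ rounds cost at most $2Mk$. Summing over powers of two,

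$$
\mathbb E\,\mathbf R(S,u)\le2Mk+O(\Lambda^4M)\sum_{n<T/(2M)}\big(\Gamma\sqrt n+k\big)=O\big(\Lambda^4\Gamma\sqrt{MT}+\Lambda^5Mk\big).
$$

Substituting $M=O(\Lambda^4)$ proves the theorem. ∎

## C Proof of Theorem 2

Take $L=1$ and $\mathcal K=[-\frac12,\frac12]$. We use Assouad's hypercube argument.

Let nonempty sets $A_j$ attain (1). Draw independent uniform signs $\omega_j$, and put $\delta_j=1/(4\sqrt{|A_j|T})$. Agents in $A_j$ receive independent losses $x\mapsto-\zeta x$, where $\zeta\in\{\pm1\}$ has mean $\omega_j\delta_j$. All other agents receive the zero loss. Given $\omega$, the expected regret of $A_j$ against $\omega_j/2$ is

$$
\delta_j\sum_{i\in A_j}\sum_{t=1}^T\mathbb E\big[\tfrac12-\omega_jx_{t,i}\big].
$$

Fix the other signs. The laws of all the data under $\omega_j=1$ and $\omega_j=-1$ have Kullback–Leibler divergence

$$|A_j|\,T\,\delta_j\ln\frac{1+\delta_j}{1-\delta_j}\le3|A_j|T\delta_j^2=\frac3{16}.$$

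By Pinsker's inequality, their total variation distance is below $1/2$. Averaging over $\omega$, we get $\mathbb E[\omega_jx_{t,i}]\le1/4$. Block $j$ therefore has average regret at least $\sqrt{|A_j|T}/16$.

For some fixed $\omega$, the regrets of the blocks thus sum to at least $\Gamma(k,b)\sqrt T/16$. Either the union of the positive blocks or the union of the negative blocks accounts for half of this sum. That union has at most $k$ agents, at most $b$ boundary edges and a constant comparator.

For the last claim of the theorem, take $S=\mathcal N$ instead, with $u_i=\omega_j/2$ on $A_j$ and $u_i=0$ elsewhere. Then $\mathrm{TV}_{\mathcal N}(u)\le\frac12\sum_j|\partial A_j|\le b$.

For the term $k$, take a set of $k$ agents with at most $b$ boundary edges. Draw one uniform sign $\omega$, and give every agent the loss $-\omega x$ in every round. Against $\omega/2$, the first round costs $k/2$ on average, and later rounds have nonnegative regret.

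The larger of $\Gamma(k,b)\sqrt T/32$ and $k/2$ is at least the stated bound. ∎

## D Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Each function inside the maximum in (2) is convex and $(\kappa+\kappa^2/2)$-Lipschitz, and $\kappa\ge1$. Maximizing over all real $\alpha$ gives the stated upper bound.

The within-task algorithm adds the iterates of two unconstrained learners, following [21]. Both receive the same gradients, of norm at most $G$.

- The first, $y^r$, is online gradient descent from $0$ with step $v/(G\sqrt m)$. Its linear regret against any $y$ is at most $G\sqrt m\,(\|y\|^2/(2v)+v/2)$.
- The second, $z^r$, is the coin-betting learner of [20, Corollary 5]. With endowment $\epsilon_0$, its linear regret against any $z$ is at most $G\|z\|\sqrt{m\ln(1+24m^2\|z\|^2/\epsilon_0^2)}+G\epsilon_0$. We take $\epsilon_0=H/T$.

We handle the constraint as in [22]. Play the projection $\theta^r$ of $\tilde\theta^r=\phi+y^r+z^r$ onto $\Theta$. Let $g$ be a subgradient at $\theta^r$ with $\|g\|\le G$. Let $\mathbf e$ be the unit vector along $\tilde\theta^r-\theta^r$, or zero if the two points coincide. Feed both learners

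$$\tilde g=g+\max\{0,-\langle g,\mathbf e\rangle\}\,\mathbf e.$$

Then $\|\tilde g\|\le G$ and $\langle\tilde g,\mathbf e\rangle\ge0$. For $\theta\in\Theta$ we also have $\langle\mathbf e,\theta^r-\theta\rangle\ge0$. Therefore

$$
\langle g,\theta^r-\theta\rangle\le\langle\tilde g,\theta^r-\theta\rangle\le\langle\tilde g,\tilde\theta^r-\theta\rangle .
$$

Let $\theta^*$ be the point of $\Theta^*_{t,i}$ nearest to $\phi$. Split $\theta^*-\phi=y+z$ into two vectors with the same direction, where $\|y\|=\min\{\|\theta^*-\phi\|,\kappa v\}$. Since $\|z\|\le H$, the two regret bounds give

$$
\mathbf R_{t,i}\le G\sqrt m\Big(\frac{\|y\|^2}{2v}+\frac v2+\kappa\|z\|\Big)+\frac{GH}T .
$$

The expression in parentheses equals the expression in (2) at $\alpha=\|y\|/v\in[0,\kappa]$. ∎

*Proof of Theorem 3.* Let $\bar v=\max\{V,H/T\}\le H$ and $u_i=(\phi_i,\bar v)$. Then $b(S,u)\le b$. By Lemma 1,

$$
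\frac1k\sum_{i\in S}\mathbb Ef_{t,i}(u_i)\le\frac{V^2}{2\bar v}+\frac{\bar v}2\le V+\frac HT .
$$

The losses (2) are functions of the tasks alone, so they satisfy Assumptions 1 and 2. Using Lemma 1 again,

$$
\mathbb E\,\mathbf R_a(S)\le G\sqrt m\Big(V+\frac{2H}T+\frac{\mathbb E\,\mathbf R(S,u)}{kT}\Big).
$$

Apply Theorem 1 with $L=2\kappa^2$ and $D=2H$, and use that $\Gamma$ is nondecreasing in $b$. ∎
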